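# The Critical Ego Radius in Adversarial Estimation on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adversarial estimators of network models match the distributions of radius-$k$ ego neighborhoods. We ask how large $k$ must be for a perfect match to determine the joint law of the equilibrium. No fixed radius suffices: every connected graph of diameter above $2k$ carries a smooth contractive model that is identified by its likelihood and has an exactly flat population criterion. For regular models with Gaussian shocks, the joint law becomes asymptotically determined at a sharp radius $\kappa\log n$. With contraction modulus $\rho$, the constant $\kappa$ is $1/(4\log(1/\rho))$ on worst-case graphs, $1/(8\log(1/\rho))$ on square grids, and $1/(8\operatorname{arccosh}(1/\rho))$ on paths. On random $d$-regular graphs it jumps by a factor greater than two at the Kesten–Stigum point $\rho^2(d-1)=1$.

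**JEL Classification Codes:** C15, C21, C31

**Keywords:** Ego Networks, Adversarial Estimation, Identification, Feedback

## 1 Introduction

A researcher who observes one large network cannot compare it with independent replications. Illichmann and Zacchia (2026), henceforth IZ, respond by cutting the network into *ego objects*: balls of radius $k$, together with their covariates and outcomes. Building on Kaji, Manresa, and Pouliot (2023), they adjust the structural parameter until no discriminator can separate simulated ego objects from observed ones. Their identification theorem supposes that an informative radius exists. Their convergence diagnostic checks whether the discriminator has been reduced to guessing.

This paper asks what that event certifies. If two structural models agree on every ego object of radius $k$, must they agree on the network? Agents respond only to their immediate neighbors, so one might expect a radius of one or two to be enough.

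Our first result is that no fixed radius is enough on any large connected graph of bounded degree, however strong the contraction. The equilibrium density contains a Jacobian determinant, which records feedback along closed walks. We construct models whose parameter affects the density only through feedback that no ego object contains.

Our second result locates the radius at which such feedback stops mattering. Below $\kappa\log n$, two models can have identical ego laws while one observation of the network separates them with probability tending to one. Above $\kappa\log n$, identical ego laws leave every test with asymptotically trivial power. We compute $\kappa$ in four settings.

| Network | Critical constant $\kappa$ |
|---|---|
| Worst case under bounded degree | $1/(4\log(1/\rho))$ |
| Square grid | $1/(8\log(1/\rho))$ |
| Path (the worst case among trees) | $1/(8\operatorname{arccosh}(1/\rho))$ |
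| Random $d$-regular, $\rho^2(d-1)<1$ | $1/(8\operatorname{arccosh}(1/\rho))$ |
| Random $d$-regular, $\rho^2(d-1)>1$ | $\min\{1/(4\log(1/\rho)),\,1/\log(d-1)\}$ |

The jump in the last two rows occurs when cycles of length about $\log_{d-1}n$ collectively begin to carry detectable feedback.

The closest earlier results are those of Daskalakis and Pan (2017) and Ding, Daskalakis, and Feizi (2021). They bound global divergences by local ones for Bayesian networks and, in the latter paper, Markov random fields. We borrow from the latter the use of the symmetrized Kullback–Leibler divergence. Both papers need a local factorization of the density, which nonlinear feedback can destroy (Spirtes 1995; Forré and Mooij 2017). Failure to factorize leaves open whether local marginals determine the law within the structural class. We show that they do not, and we find the exact exponential rate of the loss.

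Several other ideas have precedents. Urschel et al. (2017) show that a cycle of length $\ell$ in a determinantal point process can hide a sign from all smaller marginals, at a sample cost exponential in $\ell$. Hyvärinen and Pajunen (1999) use measure-preserving maps to obtain non-identification. Their maps preserve the whole observed law, whereas ours must change it while preserving every local marginal. Walk expansions are standard for Gaussian graphical models (Malioutov, Johnson, and Willsky 2006), and our tree estimate uses the polynomial approximation method of Demko, Moss, and Smith (1984). The threshold of Kesten and Stigum (1966) also arises from cycles in community detection (Mossel, Neeman, and Sly 2015). Mossel and Ross (2019) study a different critical radius, the one needed to reassemble a labeled graph from its neighborhoods.

Section 2 sets up the model and proves non-identification. Section 3 derives the critical radius. Section 4 gives two guarantees for estimation, and Section 5 concludes. Proofs are in Appendix A, and Appendix B discusses scope.

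## 2 Model and Identification

Section 2.1 fixes notation. Section 2.2 presents two families of examples, and Section 2.3 embeds them in general graphs.

### 2.1 Statistical model

Let $G$ be a simple graph with $n$ vertices and maximum degree at most $\Delta$. Write $B_k(u)$ for the ball of radius $k\ge1$ around $u$. We condition on the covariates and suppress them. Outcomes solve

$$Y=h(Y)+\varepsilon.$$

The shocks are i.i.d. with distribution function $\Phi$ and a positive $C^1$ density $f$, where $\mathbb E|\varepsilon_i|<\infty$ and $\int|f'|<\infty$.

Fix $\rho\in(0,1)$. A *model* is a $C^1$ map $h:\mathbb R^n\to\mathbb R^n$ with two properties.

**(M1) Locality.** The coordinate $h_i$ depends only on the outcomes in $B_1(i)$, which includes $i$.

**(M2) Contraction.** The Jacobian $A(y):=\partial_yh(y)$ has absolute row sums at most $\rho$ for every $y$.

The map $F(y):=y-h(y)$ is then a diffeomorphism, and the equilibrium law $P_h$ has density

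$$p_h(y)=\det(I-A(y))\prod_i f(F_i(y)) \tag{2.1}$$

(IZ, Lemmas 1′ and 1″). The determinant is positive because $I-tA$ is invertible for all $t\in[0,1]$.

A *smooth family* is a collection of models $(h_\theta)_{\theta\in[0,1]}$ whose coordinates are $C^2$ in $(y,\theta)$ with bounded first and second derivatives. Write $P_\theta$ for its laws. For $\theta\in(0,1)$, such a family satisfies the structural assumptions (A1), (A2), (B1)–(B3), and (D1) of IZ.

Two models are *$k$-equivalent* if they give $Y_{B_k(u)}$ the same law for every $u$. The population criterion of IZ equals $-\log4$ plus twice the Jensen–Shannon divergence between the laws of a uniformly sampled ego object. It therefore takes its minimum value, $-\log4$, at every model that is $k$-equivalent to the truth. When covariates are pairwise distinct, they label the vertices and the converse also holds.

Throughout, let

$$r:=\frac{\rho}{1+\sqrt{1-\rho^2}},\qquad\text{so that}\qquad r<\rho,\quad \frac{r}{1+r^2}=\frac\rho2,\quad \log\frac1r=\operatorname{arccosh}\frac1\rho.$$

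### 2.2 Examples of invisible feedback

In the first family, influence travels around a cycle.

**Lemma 1 (Cycles).** *Let $0<\lambda<\rho$. There is a bounded function $\xi$ on $(0,1)$, with $\int\xi=0$ and $\int|\xi|\ge\lambda$, such that every cycle of length $L\ge3$ carries a smooth family with densities*

$$p_\theta(y)=\Big[1-(-\theta)^L\prod_{i=1}^L\xi(\Phi(y_i))\Big]\prod_{i=1}^Lf(y_i). \tag{2.2}$$

*The coordinate functions of $h_\theta$ do not depend on $L$.*

*Proof.* See Appendix A.

Any $L-1$ of these outcomes are i.i.d. with density $f$, exactly as if there were no peer effects. Nevertheless, $\|P_1-P_0\|_{\rm TV}\ge\lambda^L/2$. Densities of this form are the classical examples of dependent variables whose proper subsets are independent. The lemma realizes them as contractive nearest-neighbor equilibria, with a gain per link arbitrarily close to $\rho$.

In the second family, influence travels along a path and returns, so the graph needs no cycles.

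**Lemma 2 (Paths).** *The path on vertices $1,\dots,N$, with $N\ge4$, carries a smooth family such that:*

*(a) the laws of $(Y_1,\dots,Y_{N-1})$ and of $(Y_2,\dots,Y_N)$ do not depend on $\theta$;*

*(b) the joint laws $P_\theta$ are pairwise distinct, and $\|P_1-P_0\|_{\rm TV}\ge c_0r^{2N}$.*

*Neither $c_0>0$ nor the derivative bounds depend on $N$.*

*Proof.* See Appendix A.

Apart from two agents at each end, everyone in this family follows the linear-in-means rule with peer coefficient $\rho$.

Either family can be placed on a subgraph of $G$ by setting $h_i=0$ elsewhere. Copies on disjoint vertex sets are independent. If each of $q$ copies has total variation distance at least $t$ between parameters $\theta$ and $\theta'$, then

$$\|P_\theta-P_{\theta'}\|_{\rm TV}\ge1-(1-t^2)^{q/2}. \tag{2.3}$$

This holds because the Hellinger affinity is multiplicative and lies between $1-\mathrm{TV}$ and $(1-\mathrm{TV}^2)^{1/2}$.

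### 2.3 Main non-identification result

**Theorem 1 (No fixed radius identifies).** *Fix $k\ge1$, $\rho\in(0,1)$, and the shock density. Let $G$ be connected, and suppose that it has diameter above $2k$ or has a cycle contained in no ball of radius $k$. Then $G$ carries a smooth family of $k$-equivalent models with pairwise distinct equilibrium laws.*

*Along any sequence of connected graphs with bounded degree and $n\to\infty$, these families can be chosen so that $\|P_\theta-P_{\theta'}\|_{\rm TV}\to1$ exponentially fast in $n$ whenever $\theta\ne\theta'$.*

*Proof.* See Appendix A.

For these families the population criterion equals $-\log4$ at every parameter value. The theorem is consistent with the identification theorem of IZ because their relevance condition (D2) fails. Thus (D2) does not follow from their structural assumptions, even when the likelihood identifies $\theta$.

On a tree the conclusion is exact. Radius $k$ determines the law of every model if and only if a single ego object contains the whole tree.

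## 3 The Critical Radius

We now let $k$ grow with $n$. Sections 3.1 and 3.2 give the strategy and assumptions, Section 3.3 the supporting lemmas, and Section 3.4 the thresholds.

### 3.1 Roadmap

The log determinant in (2.1) is a sum over closed walks. A walk whose neighborhood fits inside an ego ball has the same expected contribution under two $k$-equivalent models. Gaussian concentration bounds the divergence by the *squared* weight of the remaining walks. We estimate that weight for each class of graphs, and then match the estimate by packing copies of the families from Section 2.2.

### 3.2 Assumptions

**(R1) Gaussian shocks.** The density $f$ is standard normal.

**(R2) Regularity.** A model is *$M$-regular* if it is $C^2$ and, for all $y$ and $j$,

$$\sum_{u,v}|\partial_jA_{uv}(y)|\le M,\qquad \|(I-A(y))^{-1}\|_2\le M.$$

The first inequality bounds curvature. The second bounds the social multiplier in the Euclidean operator norm.

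Disjoint copies of either family in Section 2.2 are $M$-regular, with $M$ independent of their number and length. The curvature bound follows from the lemmas. For the multiplier, $A^t$ has absolute row sums at most $\rho^t$ and at most $2t+1$ nonzero entries per column, so $\|A^t\|_2\le\sqrt{2t+1}\,\rho^t$.

Define

$$\mathcal T_M(G,k):=\sup\big\{\|P_h-P_{\tilde h}\|_{\rm TV}:\ h,\tilde h\text{ are }M\text{-regular and }k\text{-equivalent}\big\}.$$

This quantity is nonincreasing in $k$. A sequence $(G_n)$ has *critical constant* $\kappa$ if both of the following hold.

- For every $c>\kappa$ and every $M$, $\mathcal T_M(G_n,\lfloor c\log n\rfloor)\to0$.
- For every $0<c<\kappa$, there is an $M$ such that $\mathcal T_M(G_n,\lfloor c\log n\rfloor)\to1$.

For random graphs, the limits are in probability.

### 3.3 Intermediate results

At each step, a walk may move along an edge or stay in place. Its weight under a matrix is the product of the entries along its steps. A closed walk is *hidden* if no ball of radius $k$ contains all its vertices and their neighbors.

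For $v'\in B_1(v)$, consider the walks from $v'$ to $v$ that become hidden closed walks when preceded by the step $v\to v'$. Let $\tau_k(v)$ be the supremum of their total weight. The supremum runs over $v'$ and over nonnegative matrices supported on the edges and the diagonal, with row sums at most $\rho$.

Write $J(P,Q):=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)$.

**Lemma 3 (Hidden walks bound the divergence).** *Under (R1), any two $M$-regular, $k$-equivalent models satisfy*

$$4\|P_h-P_{\tilde h}\|_{\rm TV}^2\le J(P_h,P_{\tilde h})\le4M^4(\Delta+1)\sum_v\tau_k(v)^2.$$

*Proof.* See Appendix A.

Let $g(v)$ be the length of the shortest closed walk through $v$ whose edges contain a cycle. Set $g(v)=\infty$ if there is none.

**Lemma 4 (Weight of hidden walks).** *For a constant $C$ depending only on $\rho$:*

*(a) on every graph, $\tau_k(v)\le C\rho^{2k}$;*

*(b) on a square grid, $\tau_k(v)\le C\rho^{4k}$;*

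*(c) on every graph, $\tau_k(v)\le Ck\,r^{4k}+C\rho^{\max\{g(v),2k\}}$.*

*Proof.* See Appendix A.

The smaller rate $r$ appears in (c) because feedback on a tree uses each link in both directions. Agents must divide their total responsiveness $\rho$ between the two.

**Lemma 5 (Random regular graphs).** *Fix $d\ge3$ and $c>0$. Let $G_n$ be a uniformly random $d$-regular graph, and let $k=\lfloor c\log n\rfloor$.*

*(a) If $\rho^2(d-1)<1$, then $\sum_v\rho^{2\max\{g(v),2k\}}\to0$ in probability.*

*(b) If $4c\log(d-1)<1$, then with probability tending to one there are $n^{1-o(1)}$ vertex-disjoint geodesics with $2k+2$ vertices each.*

*(c) If $c\log(d-1)<1$, then with probability tending to one there are $n^{1-o(1)}$ vertex-disjoint cycles of length $L=\max\{2k+2,\lceil\log_{d-1}n\rceil\}$, none contained in a ball of radius $k$.*

*Proof.* See Appendix A.

### 3.4 Main result

**Theorem 2 (Critical ego radius).** *Assume (R1).*

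*(a) Along every bounded-degree sequence, $\mathcal T_M(G_n,\lfloor c\log n\rfloor)\to0$ for all $M$ and all $c>1/(4\log(1/\rho))$. Some sequence of maximum degree two has critical constant $1/(4\log(1/\rho))$.*

*(b) The $\sqrt n\times\sqrt n$ grids have critical constant $1/(8\log(1/\rho))$.*

*(c) Paths have critical constant $1/(8\operatorname{arccosh}(1/\rho))$. For larger $c$, the convergence to zero holds along every sequence of bounded-degree forests.*

*(d) For $d\ge3$, random $d$-regular graphs have critical constant*

$$\kappa=\begin{cases}\dfrac1{8\operatorname{arccosh}(1/\rho)}&\text{if }\rho^2(d-1)<1,\\[3mm]\min\left\{\dfrac1{4\log(1/\rho)},\dfrac1{\log(d-1)}\right\}&\text{if }\rho^2(d-1)>1.\end{cases}$$

*Proof.* See Appendix A.

Part (d) describes three regimes. When $\rho^2(d-1)<1$, the random graph needs the same radius as a path. When $\rho^4(d-1)\le1<\rho^2(d-1)$, it is as demanding as any bounded-degree graph. When $\rho^4(d-1)>1$, the radius must asymptotically equal the diameter. For cubic graphs, $\kappa$ jumps from about $0.14$ to about $0.72$ at $\rho=1/\sqrt2$.

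## 4 Implications for Estimation

A fitted model matches the ego laws only approximately. Let $\mathrm{JS}_k$ be the average over $u$ of the Jensen–Shannon divergence between the two laws of $Y_{B_k(u)}$. With distinct covariates, the criterion of IZ is $-\log4+2\,\mathrm{JS}_k$. The next result converts its value into a bound on the joint law.

**Proposition 1 (Approximate matching).** *Assume (R1). Let $h$ and $\tilde h$ be $M$-regular, with $\|h(0)\|_\infty,\|\tilde h(0)\|_\infty\le M$. For a constant $C=C(\rho,\Delta,M)$,*

$$\frac1nJ(P_h,P_{\tilde h})\le C\big(\sqrt{\mathrm{JS}_k}+\rho^{4k}\big).$$

*Proof.* See Appendix A.

By Lemma 1 on cycles of length $2k+2$, no base smaller than $\rho$ works for every $M$.

An economic restriction can remove the need for a growing radius. Read $F_i(y)=\varepsilon_i$ as the first-order condition of an agent whose marginal utility is shocked by $\varepsilon_i$. The game has a potential with weights $\pi_i>0$ when $\operatorname{diag}(\pi)A(y)$ is symmetric for every $y$.

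**Proposition 2 (Potential games).** *Suppose that $\mathbb E\varepsilon_i^2<\infty$ and that $h$ and $\tilde h$ have potentials with the same weights. If they are $1$-equivalent, then $h=\tilde h$.*

*Proof.* See Appendix A.

The linear-in-means benchmark of IZ has a potential with weights equal to the degrees, so radius one identifies it. Success on that benchmark therefore says little about the radius needed for general nonlinear interactions.

## 5 Conclusions

Local interaction does not make an equilibrium locally determined. Nonlinear feedback can leave every ego law unchanged while altering the joint law enough to be detected from a single network. Excluding this for all regular contractive models requires a radius proportional to $\log n$ on each of the graph classes studied here. The constant depends on the contraction modulus and the geometry of closed walks, and on random regular graphs it is discontinuous in the modulus.

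## A Mathematical proofs

The first two proofs use the coordinates $x_i:=\Phi(y_i)$ and $U_i:=\Phi(F_i(y))$. Specifying $U$ specifies $h$. By (2.1), the density of $x$ is $\det\partial_xU$. Equivalently, $p_h(y)\,dy=dU_1\wedge\dots\wedge dU_n$.

**Proof of Lemma 1.**

*Step 1: two auxiliary functions.* Let $w:=f\circ\Phi^{-1}$. Choose $\lambda'\in(\lambda,\rho)$ and $\delta>0$ with $(1-\delta)^3\lambda'>\lambda$. Let $K\subset(0,1)$ be a finite union of disjoint closed intervals, with total length at least $1-\delta$, on each of which $\min w>(1-\delta)\max w$. There is then a smooth, compactly supported function $b$ with $0\le b\le w$ that is locally constant near $K$ and satisfies $b\ge(1-\delta)w$ on $K$.

Take a smooth function $\psi$, compactly supported in $(0,1)$, with $|\psi''|\le1$ and $\int|\psi''|\ge1-\delta$. To obtain $\psi''$, mollify the pattern $+1,-1,-1,+1$ on four adjacent intervals of equal length. Cut each interval of $K$ into $\nu$ equal pieces. On a piece $[t,t+s]$, set

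$$a(x):=\frac{\lambda's^2\,\psi((x-t)/s)}{\max_{[t,t+s]}w},$$

and set $a=0$ off $K$. Then $|a''|\le\lambda'/w$. As $\nu\to\infty$, we have $\|a\|_\infty+\|a'\|_\infty\to0$ and $\liminf\int|a''|b\ge(1-\delta)^3\lambda'$.

Put $\xi:=a''b$. Then $\int\xi=-\int a'b'=0$, and $\int|\xi|\ge\lambda$ for large $\nu$.

*Step 2: the model.* Let $\Psi_\theta(x,z)=(x+\Gamma(x,z),\,z+\Lambda(x,z))$ be the time-$\theta$ flow of

$$\dot x=-a(x)b'(z),\qquad \dot z=a'(x)b(z).$$

This field has zero divergence, so $\det D\Psi_\theta=1$. For large $\nu$, the flow has two further properties.

(i) It is the identity off the compact set $K\times\operatorname{supp}b$.

(ii) Near any point with $z\in K$, it is the shear $(x,\,z+\theta a'(x)b(z))$. Indeed, $\|a'b\|_\infty$ is too small for $z$ to leave the region where $b$ is constant.

With indices modulo $L$, define

$$U_i:=x_i+\Lambda(x_{i-1},x_i)+\Gamma(x_i,x_{i+1}).$$

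The difference $U_i-x_i$ vanishes unless $x_i\in\operatorname{supp}b$, and it tends to zero uniformly as $\nu\to\infty$. Hence $U_i\in(0,1)$ for large $\nu$.

*Step 3: contraction.* The Jacobian of the vector field has the bounded lower-left entry $a''(x)b(z)$. Its other entries are uniformly $o(1)$ as $\nu\to\infty$. The variational equation and Grönwall's inequality give

$$D\Psi_\theta=\begin{pmatrix}1&0\\ \int_0^\theta a''(x_t)b(z_t)\,dt&1\end{pmatrix}+o(1).$$

Trajectories move by $o(1)$. On $K\times\operatorname{supp}b$, the lower-left entry is therefore at most $\lambda'w(z)/w(x)+o(1)$ in absolute value. Since

$$\frac{\partial F_i}{\partial y_j}=\frac{w(x_j)}{w(U_i)}\,\frac{\partial U_i}{\partial x_j},$$

we get $|A_{i,i-1}|\le\lambda'+o(1)$, while $A_{ii}$ and $A_{i,i+1}$ are $o(1)$. Fix $\nu$ large, independently of $L$, so that (M2) holds. The compact supports of $\Gamma$ and $\Lambda$ give the derivative bounds.

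*Step 4: the determinant.* The matrix $\partial_xU$ is the identity plus one contribution per edge. Edge $(i,i+1)$ contributes the block $D\Psi_\theta(x_i,x_{i+1})-I$ in rows and columns $i,i+1$.

Suppose first that some coordinate lies outside $K$, say $x_L$. By (i), edge $(L,1)$ contributes nothing. Call $(i,i+1)$ an *exit edge* if $x_i\in K$ and $x_{i+1}\notin K$. Exit edges are vertex-disjoint. By (i) and (ii), every other edge contributes at most the entry $(i+1,i)$. Thus $\partial_xU$ is block lower triangular, with diagonal blocks equal to $1$ or to $D\Psi_\theta$. Its determinant is $1$, and $\prod_i\xi(x_i)=0$.

Suppose instead that all coordinates lie in $K$. By (ii), $\partial_xU$ is the identity plus a cyclic shift with entries $\theta a''(x_i)b(x_{i+1})$. Its determinant is $1-(-\theta)^L\prod_i\xi(x_i)$.

Both cases agree with (2.2). ∎

**Proof of Lemma 2.**

*Step 1: the model.* Let $\eta>0$ be small, and set $\sigma(t):=\eta\tanh t$. Let $\chi:(0,1)\to[0,1]$ be smooth and compactly supported, with $\chi=1$ on $[1/4,3/4]$.

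Let $\Psi_\theta=(\Psi^1_\theta,\Psi^2_\theta)$ rotate the circle of radius $s$ about $(1/2,1/2)$ through the angle $\eta\theta\varphi(s)$. Here $\varphi$ is smooth, equals one near zero, and vanishes for $s\ge1/8$. This map preserves area. Write $\Gamma_\theta:=\Psi^1_\theta-x_1$ and $m_i:=y_i-ry_{i-1}$, and define

$$\begin{aligned}
U_1&=\Psi^1_\theta(x_1,x_2),\\
U_2&=\Psi^2_\theta(x_1,x_2)+\sigma(m_3)\chi(x_2),\\
F_i&=y_i-\tfrac\rho2(y_{i-1}+y_{i+1})=\frac{m_i-rm_{i+1}}{1+r^2}\qquad(3\le i\le N-2),\\
U_{N-1}&=\Phi(m_{N-1})+\sigma(y_{N-2})\,\chi(\Phi(m_{N-1}))\,\chi'(x_N),\\
U_N&=x_N.
\end{aligned}$$

Each equation is local. At $\eta=0$, the absolute row sums of $A$ are $0$ at vertices $1,2,N$, are $r$ at vertex $N-1$, and are $\rho$ elsewhere.

The perturbations affect only rows $1$, $2$, and $N-1$. Each acts only where the unperturbed value of $U_i$ lies in a fixed compact subset of $(0,1)$, and each changes the row sum by $O(\eta)$. Since $r<\rho$, a small $\eta$ independent of $N$ gives a smooth family with uniform derivative bounds.

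*Step 2: the density.* The map $\Psi_\theta$ preserves area, and $\chi(x_2)=1$ near the support of $\Gamma_\theta$. Hence

$$dU_1\wedge dU_2=dx_1\wedge dx_2+dx_1\wedge d\big(\sigma(m_3)\chi(x_2)\big)+\sigma'(m_3)\,d\Gamma_\theta\wedge dm_3.$$

Only the last term depends on $\theta$, and it vanishes at $\theta=0$. The linear equations give

$$dm_3\wedge dU_3\wedge\dots\wedge dU_{N-2}=\Big(-\frac\rho2\Big)^{N-4}\prod_{i=3}^{N-2}f(F_i)\;dm_3\wedge\dots\wedge dm_{N-1}.$$

Modulo $dm_3,\dots,dm_{N-1}$ and $dy_N$, we have $dy_{N-2}\equiv r^{N-4}dy_2$, and so

$$dU_{N-1}\equiv r^{N-4}\sigma'(y_{N-2})\,\chi(\Phi(m_{N-1}))\,\chi'(x_N)\,dy_2.$$

Multiplying these forms yields

$$p_\theta-p_0=-\Big(\frac{r\rho}2\Big)^{N-4}Q_\theta\;\sigma'(m_3)\,\sigma'(y_{N-2})\prod_{i=3}^{N-2}f(F_i), \tag{A.1}$$

where

$$Q_\theta:=\partial_1\Gamma_\theta(x_1,x_2)f(y_1)\cdot\chi(\Phi(m_{N-1}))\cdot\chi'(x_N)f(y_N).$$

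The variable $y_1$ enters (A.1) only through $\partial_1\Gamma_\theta\,f(y_1)$. The variable $y_N$ enters only through $\chi'(x_N)f(y_N)$. Both factors integrate to zero, which proves (a).

Near $(1/2,1/2)$ we have $\partial_1\Gamma_\theta=\cos(\eta\theta)-1$, so the laws are pairwise distinct.

*Step 3: the distance.* Integrate the absolute value of (A.1) in the variables

$$(y_1,y_2,F_3,\dots,F_{N-2},m_{N-1},y_N).$$

The change of variables contributes the factor $(1+r^2)^{N-4}$, and $(r\rho/2)(1+r^2)=r^2$. Therefore

$$\|p_1-p_0\|_{L^1}=r^{2(N-4)}\int|Q_1|\;\mathbb E\big[\sigma'(m_3)\sigma'(y_{N-2})\big]\,dy_1\,dy_2\,dm_{N-1}\,dy_N,$$

where the expectation is over i.i.d. variables $F_3,\dots,F_{N-2}$ with density $f$.

As a function of the four remaining variables, $Q_1$ is continuous, nonzero, compactly supported, and independent of $N$. On its support, the recursions

$$m_i=(1+r^2)F_i+rm_{i+1},\qquad y_i=m_i+ry_{i-1}$$

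bound $\mathbb E|m_3|$ and $\mathbb E|y_{N-2}|$ uniformly in $N$. Since $\sigma'(t)\ge\eta e^{-2|t|}$, Jensen's inequality bounds the expectation below by a positive constant. This proves (b). ∎

**Proof of Theorem 1.** Place the family of Lemma 1 on the given cycle, or place that of Lemma 2 on a geodesic with $2k+2$ vertices. Every ball of radius $k$ omits a vertex of the cycle, or an end of the geodesic. The models are therefore $k$-equivalent, and their laws are distinct.

If $G$ is connected and $n>(\Delta+1)^{2k}$, every vertex starts such a geodesic. Greedily choose at least $n/(\Delta+1)^{4k+2}$ starting vertices at pairwise distances above $4k+2$. Their geodesics are disjoint, and (2.3) gives the last claim. ∎

**Proof of Lemma 3.** Expand

$$\log\det(I-A)=-\sum_{m\ge1}\frac{\operatorname{tr}A^m}{m}=-\sum_\gamma\frac{A_\gamma}{|\gamma|}.$$

Here $\gamma=(v_0,\dots,v_m=v_0)$ runs over closed walks, $|\gamma|=m$, and $A_\gamma$ is the weight of $\gamma$. The series and its termwise first derivatives converge absolutely and uniformly.

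Let $R_h$ be the part of the series that comes from hidden walks, and put $R:=R_h-R_{\tilde h}$. Every other term of $\log p_h-\log p_{\tilde h}$ depends only on the outcomes in one ball of radius $k$. Each such term is integrable under both laws, because $F$, $\tilde F$, and their inverses are Lipschitz. By $k$-equivalence,

$$J=(\mathbb E_h-\mathbb E_{\tilde h})\log\frac{p_h}{p_{\tilde h}}=(\mathbb E_h-\mathbb E_{\tilde h})R.$$

The set of hidden walks is invariant under cyclic shifts. The factor $1/|\gamma|$ therefore cancels on differentiation:

$$\partial_jR_h=-\sum_{\gamma\text{ hidden}}(\partial_jA_{v_0v_1})\,A_{v_1v_2}\cdots A_{v_{m-1}v_0}.$$

Only $v_0\in B_1(j)$ contributes, so $|\partial_jR_h|\le M\max_{v\in B_1(j)}\tau_k(v)$. It follows that

$$\|\nabla R\|_2^2\le4M^2(\Delta+1)\sum_v\tau_k(v)^2.$$

By (R2), both $R\circ F^{-1}$ and $R\circ\tilde F^{-1}$ are $\ell$-Lipschitz, where $\ell^2:=4M^4(\Delta+1)\sum_v\tau_k(v)^2$.

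An $\ell$-Lipschitz function $Z$ of a standard Gaussian vector satisfies $\log\mathbb Ee^{t(Z-\mathbb EZ)}\le t^2\ell^2/2$ for all real $t$ (Boucheron, Lugosi, and Massart 2013, Theorem 5.5). The variational formula for relative entropy then gives

$$t(\mathbb E_h-\mathbb E_{\tilde h})R\le\mathrm{KL}(P_h\|P_{\tilde h})+t^2\ell^2/2.$$

Optimize over $t$, repeat with the models exchanged, and use the smaller of the two divergences. The result is

$$|(\mathbb E_h-\mathbb E_{\tilde h})R|\le\ell\sqrt J. \tag{A.2}$$

Thus $J\le\ell^2$. The other inequality in the lemma is Pinsker's, applied in both directions. ∎

**Proof of Lemma 4.** The walks of length at least $t$ from a given vertex have total weight at most $\rho^t/(1-\rho)$.

*(a)* A closed walk of length at most $2k-1$ stays within distance $k-1$ of its starting point. It is therefore not hidden.

*(b)* Along a closed walk of length $m$, each of the grid coordinates $i+j$ and $i-j$ varies by at most $m/2$. Round the midpoints of their ranges to integers of equal parity. This gives a lattice point within distance $m/4+1$ of the whole walk. Projecting that point onto the grid does not increase these distances. A hidden walk therefore has $m>4k-8$.

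*(c)* A hidden walk through $v$ whose edges contain a cycle has length at least $\max\{g(v),2k\}$. These walks account for the second term.

The edges of any other hidden walk form a tree of diameter at least $D:=2k-1$, since otherwise its center would be within distance $k-1$ of every vertex of the walk. These walks lift injectively to closed walks in the universal covering tree of $G$, with the same weights and diameters. We may therefore work on a tree, possibly infinite, with a nonnegative matrix $A$ whose row sums are at most $\rho$.

*Step 1: round trips.* Let $\mathsf G:=\sum_{t\ge0}A^t$ and $S_{xy}:=\sqrt{A_{xy}A_{yx}}$. The symmetric operator $S$ has $\ell^2$ norm at most $\rho$, because

$$2S_{xy}|u_xu_y|\le A_{xy}u_x^2+A_{yx}u_y^2.$$

A closed walk on a tree crosses each edge equally often in both directions. It thus has the same weight under $A$ and $S$, and

$$\mathsf G(x,y)\,\mathsf G(y,x)=\big[(I-S)^{-1}(x,y)\big]^2.$$

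For $|t|\le1$, the Chebyshev expansion reads

$$\frac1{1-\rho t}=\frac1{\sqrt{1-\rho^2}}\Big(1+2\sum_{j\ge1}r^jT_j(t)\Big).$$

Apply it to $S/\rho$. The terms of degree below $s$ vanish between vertices at distance $s$, and the remainder has operator norm $O(r^s)$. Consequently,

$$\sum_{y:\,\operatorname{dist}(x,y)=s}\mathsf G(x,y)\,\mathsf G(y,x)\le C_1r^{2s}. \tag{A.3}$$

*Step 2: first passages.* Let $\mathsf F(x,y)\le1$ be the total weight of walks from $x$ stopped on first reaching $y$. It is multiplicative along geodesics, and $\mathsf F\le\mathsf G\le\mathsf F/(1-\rho)$.

Fix $v$ and $v'\in B_1(v)$. Let $\phi(x,y)$ be the product of $\mathsf F(i,j)\mathsf F(j,i)$ over the edges $ij\ne vv'$ of the geodesic from $x$ to $y$. For geodesics that avoid the edge $vv'$, use (A.3) directly. For those that use it, apply (A.3) on each side of that edge. This gives

$$\sum_{y:\,\operatorname{dist}(x,y)=s}\phi(x,y)\le(C_1+C_1^2r^{-2})\,r^{2s}=:C_2r^{2s}.$$

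*Step 3: summation.* Each walk from $v'$ to $v$ that we must count visits some vertex $x$ and later some vertex $y$ with $\operatorname{dist}(x,y)=D$. Their total weight is at most

$$(1-\rho)^{-3}\sum_{\operatorname{dist}(x,y)=D}\mathsf F(v',x)\,\mathsf F(x,y)\,\mathsf F(y,v).$$

The three geodesics, together with the step $v\to v'$, form a closed walk. This walk crosses every edge of the subtree spanned by $v,x,y$ in both directions. If $z$ is the median of these three vertices, the summand is therefore at most $\phi(v,z)\phi(z,x)\phi(z,y)$. Summing over $z$, $x$, and $y$ bounds the sum by

$$C_2^3\sum_{s_0\ge0}r^{2s_0}\sum_{s_1+s_2=D}r^{2D}=O(k\,r^{4k}).\qquad∎$$

**Proof of Lemma 5.** We use the configuration model, which matches $dn$ half-edges uniformly at random. The resulting multigraph is simple with probability bounded away from zero, and it is uniform conditional on being simple (Bollobás 1980). It suffices to prove the claims in this model. Constants may depend on $d$.

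*(a)* Suppose $g(v)\le m$. Then some walk from $v$ uses $e\le m$ distinct edges and ends at a vertex it has already visited. There are at most $d(d-1)^{e-1}$ sequences of outgoing half-edges. For each, the last step returns to a visited vertex with probability $O(e/n)$. Hence

$$\mathbb P(g(v)\le m)\le Cm(d-1)^m/n. \tag{A.4}$$

The expected sum in (a) is at most $C\sum_{m\ge2k}m\,(\rho^2(d-1))^m$, which tends to zero.

*(b)* By (A.4), with probability tending to one at most $n/4$ vertices have $g(v)\le4k+2$. From any other vertex, every nonbacktracking walk with $N=2k+2$ vertices is a geodesic.

Given such a graph, sample $q=\lfloor n/(4N^2)\rfloor$ independent uniform nonbacktracking walks with $N$ vertices. By regularity, each position of each walk is uniformly distributed. A given walk meets another with probability at most $qN^2/n\le1/4$. In expectation, at least $q/2$ of the walks are geodesics that meet no other sampled walk. Some realization attains this number.

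*(c)* Note that $L=O(\log n)$. In Steps 1 and 2, condition on the presence of a specified $L$-cycle $\mathcal C$.

*Step 1: extensions.* Consider connected subgraphs $H\supseteq\mathcal C$ with at most one leaf, $e\le L^2$ additional edges, and $e-s$ additional vertices, where $s\ge1$. We claim that, for large $n$, their expected number is at most

$$(d-1)^e\,(L^{11}/n)^s. \tag{A.5}$$

To build $H$, first follow a path from $\mathcal C$ to the leaf, if there is one. Then repeatedly start at a reached vertex and follow unused edges until meeting a reached vertex again. Each walk of the second kind adds one more edge than it adds vertices, so there are exactly $s$ of them.

Encode each walk by the index of its starting vertex among those reached, its length, and its outgoing half-edge choices. There are at most $(8L^4)^{s+1}(d-1)^e$ codes, and each determines at most one subgraph. Expose the matching along a code. Each of the $s$ returns has conditional probability at most $3L^2/n$. This proves (A.5).

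*Step 2: few cycles lie in a ball.* Suppose that $\mathcal C\subseteq B_k(u)$, and take a breadth-first tree rooted at $u$. Let $j\ge1$ be the number of edges of $\mathcal C$ outside this tree. Deleting them leaves $j$ arcs.

Let $a_i$ be the depth of the vertex of arc $i$ closest to $u$. Depth increases by one at each step along the arc away from this vertex, so the arc has at most $2(k-a_i)+1$ vertices. Since $L\ge2k+2$, it follows that

$$j\ge2,\qquad \sum_ia_i\le(j-1)(k+1).$$

Add to $\mathcal C$ the tree paths from $u$ to these $j$ closest vertices. The result is an extension as in Step 1, with $s=j-1$ and $e\le s(k+1)$. By (A.5), the conditional probability that $\mathcal C$ lies in some ball of radius $k$ is at most

$$L^2\sum_{s\ge1}\big((d-1)^{k+1}L^{11}/n\big)^s=o(1).$$

*Step 3: packing.* The number $Z$ of $L$-cycles has mean

$$\mu=\frac{n(n-1)\cdots(n-L+1)\,(d(d-1))^L}{2L\prod_{i=0}^{L-1}(dn-2i-1)}\sim\frac{(d-1)^L}{2L}\ge\frac n{2L}.$$

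The union of $\mathcal C$ with a different $L$-cycle that meets it is an extension with $e\le L$. An extension with parameter $s$ has a cycle space of dimension $s+1$, so it contains at most $2^{s+1}$ cycles. By (A.5), the expected number of ordered intersecting pairs, including identical pairs, is $O(\mu^2L^{12}/n)$.

Disjoint pairs contribute at most $(1+o(1))\mu^2$ to $\mathbb EZ^2$. Chebyshev's inequality therefore gives $Z/\mu\to1$ in probability.

By Step 2 and Markov's inequality, with probability tending to one at least $\mu/2$ cycles lie in no ball of radius $k$, and at most $\mu^2L^{13}/n$ ordered pairs intersect. Turán's theorem states that a graph with $V$ vertices and $E$ edges has an independent set of size at least $V^2/(V+2E)$. Applied to the intersection graph of these cycles, it gives at least $n/(4L^{13})$ disjoint ones. ∎

**Proof of Theorem 2.** Put $k=\lfloor c\log n\rfloor$. By Lemma 3, $\mathcal T_M\to0$ whenever $\sum_v\tau_k(v)^2\to0$. By Lemmas 1 and 2 and (2.3), $\mathcal T_M\to1$ for some fixed $M$ in either of two situations.

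- There are $q$ disjoint $L$-cycles, none in a ball of radius $k$, and $q\lambda^{2L}\to\infty$ for some fixed $\lambda<\rho$.
- There are $q$ disjoint geodesics with $2k+2$ vertices, and $qr^{8k}\to\infty$.

*(a)* Lemma 4(a) gives $\sum_v\tau_k(v)^2=O(n\rho^{4k})$, which vanishes when $4c\log(1/\rho)>1$.

For attainment, let $G_n$ consist of $\lfloor n/\log^4n\rfloor$ disjoint cycles of each length from $3$ to $\log^2n$, together with isolated vertices. Use the cycles of length $L=2k+2$. If $4c\log(1/\rho)<1$, then $q\lambda^{2L}\to\infty$ for $\lambda$ close to $\rho$.

*(b)* Lemma 4(b) gives $\sum_v\tau_k(v)^2=O(n\rho^{8k})$.

Conversely, the grid contains $\Omega(n/k)$ disjoint blocks of $2\times(2k+1)$ vertices. The boundary of each is a cycle of length $4k+2$, with two vertices at distance $2k+1$. If $8c\log(1/\rho)<1$, then $(n/k)\lambda^{8k+4}\to\infty$ for $\lambda$ close to $\rho$.

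*(c)* On a forest $g\equiv\infty$, so Lemma 4(c) gives $\sum_v\tau_k(v)^2=O(nk^2r^{8k})$. A path contains $\lfloor n/(2k+2)\rfloor$ disjoint geodesics of the required length. Both bounds change behavior at $8c\log(1/r)=1$.

*(d)* Suppose first that $\rho^2(d-1)<1$. Lemmas 4(c) and 5(a) give

$$\sum_v\tau_k(v)^2=O(nk^2r^{8k})+o_p(1),$$

which vanishes when $8c\log(1/r)>1$. If instead $8c\log(1/r)<1$, then $r<\rho<(d-1)^{-1/2}$ implies $4c\log(d-1)<1$. Lemma 5(b) supplies enough geodesics.

Now suppose that $\rho^2(d-1)>1$. If $4c\log(1/\rho)>1$, part (a) applies. The diameter of $G_n$ is $(1+o_p(1))\log_{d-1}n$ (Bollobás and Fernandez de la Vega 1982). So if $c\log(d-1)>1$, every ball is the whole graph with probability tending to one, and then $\mathcal T_M=0$.

Finally, let $c$ be below both constants. Choose $\lambda<\rho$ with $\lambda^2(d-1)>1$ and $4c\log(1/\lambda)<1$. The length $L$ in Lemma 5(c) then satisfies $\lambda^{2L}\ge n^{-1+\delta}$ for some $\delta>0$ and all large $n$. That lemma supplies $q=n^{1-o(1)}$ cycles, so $q\lambda^{2L}\to\infty$. ∎

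**Proof of Proposition 1.** Repeat the proof of Lemma 3, letting $R_h$ collect all closed walks of length at least $2k$. Then (A.2) holds with $\ell^2\le Cn\rho^{4k}$. The rest of $\log p_h$ is $\sum_uq_u$, where

$$q_u:=\log f(F_u)-\sum_{m=1}^{2k-1}\frac{(A^m)_{uu}}m$$

depends only on $y_{B_k(u)}$. Define $\tilde q_u$ in the same way.

Iterating the equilibrium equation gives, under either model,

$$|Y_i|\le\sum_{t\ge0}\rho^t\Big(M+\max_{\operatorname{dist}(i,j)\le t}|\varepsilon_j|\Big).$$

The maximum runs over at most $(\Delta+1)^t$ standard normal variables, so its $L^4$ norm is $O(\sqrt{1+t})$. Thus $q_u-\tilde q_u$ has uniformly bounded second moments under both laws.

Any two densities satisfy $\int(p-\tilde p)^2/(p+\tilde p)\le4\,\mathrm{JS}(p\|\tilde p)$. This follows from the inequality $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$. The Cauchy–Schwarz inequality now gives

$$\sum_u\big|(\mathbb E_h-\mathbb E_{\tilde h})(q_u-\tilde q_u)\big|\le Cn\sqrt{\mathrm{JS}_k}.$$

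Therefore $J\le Cn\sqrt{\mathrm{JS}_k}+\ell\sqrt J$, and hence $J\le2Cn\sqrt{\mathrm{JS}_k}+\ell^2$. ∎

**Proof of Proposition 2.** We combine locality with the monotonicity argument familiar from optimal transport. By symmetry, $\operatorname{diag}(\pi)F=\nabla\Pi$ for some function $\Pi$. Its Hessian is symmetric and strictly diagonally dominant, with positive diagonal. Thus $\Pi$ is strictly convex. Moreover,

$$\Pi(y)-\Pi(0)=\sum_i\pi_i\int_0^{y_i}F_i(y_1,\dots,y_{i-1},t,0,\dots,0)\,dt.$$

The $i$th term depends only on $y_{B_1(i)}$ and grows at most quadratically. The same statements hold for $\tilde\Pi$.

Generate $Y$ and $\tilde Y$ from the same shocks, so that $\nabla\Pi(Y)=\nabla\tilde\Pi(\tilde Y)$. Adding the two supporting-hyperplane inequalities gives

$$\Pi(\tilde Y)-\Pi(Y)+\tilde\Pi(Y)-\tilde\Pi(\tilde Y)\ge0,$$

with equality only if $Y=\tilde Y$. By $1$-equivalence, the left side has mean zero. Hence $F^{-1}(\varepsilon)=\tilde F^{-1}(\varepsilon)$ almost surely. Continuity and the full support of $\varepsilon$ give $h=\tilde h$. ∎

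## B Discussion

### B.1 Assumption scope

Theorem 1 and the lower bounds of Theorem 2 hold for every shock density allowed by IZ. The upper bounds use (R1) and (R2), which are additional assumptions. We do not know whether the same constants hold without them. We also leave open the boundary case $\rho^2(d-1)=1$.

The thresholds concern population laws and the worst case over models. A particular parametric family may be identified at a much smaller radius. We make no claim about the sampling error of a discriminator whose radius grows with $n$.

### B.2 Dependence on own outcomes

Condition (M1), like assumption (A2) of IZ, lets $h_i$ depend on $y_i$. In a game, this corresponds to a cost that is not quadratic in the agent's own action. Our exact constructions use this freedom, and we do not claim exact flatness without it.

Without it, the criterion can still be arbitrarily close to flat. On an $L$-cycle, take $h_i(y)=s(y_{i-1})$ with $s:=a'\circ\Phi$, where $a$ comes from the proof of Lemma 1. This is an instance of Example 3 in IZ, with $|s'|\le\lambda'<\rho$. Its density is

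$$\Big(1-\prod_is'(y_i)\Big)\prod_if\big(y_i-s(y_{i-1})\big).$$

As $\nu\to\infty$, we have $\|s\|_\infty\to0$. Since $f'$ is integrable, the density is within $o(1)$ in $L^1$ of $(1-\prod_is'(y_i))\prod_if(y_i)$. Moreover, $\int s'f=-\int sf'\to0$, while $\int|s'|f\ge\lambda$.

Every proper marginal therefore converges in total variation to the law with no peer effects. The joint law stays at distance at least $\lambda^L/2-o(1)$ from it.
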